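# A Short Proof of the Subdifferential Formula for a Minimal Time Function at Points Outside the Target Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be the minimal time function with target $S$ and dynamics $\Omega\ni0$ in a real topological vector space, and let $0<r:=T(\bar x)<\infty$. A theorem of Bounkhel describes, for convex data, (1) the subdifferential of $T$ at $\bar x$ and (2), (3) its directional derivative, in terms of the normal and tangent cones to $\{T\le r\}$. We prove (1) by comparing two affine functions of one real variable, without using convexity, closedness or compactness. Assertions (2) and (3) are false as published, even in a normed space. For convex data we give short proofs that they always hold for the lower Hadamard derivative. They hold for the ordinary directional derivative if and only if it is lower semicontinuous, which is the case in barrelled locally convex spaces under the published hypotheses. We also obtain the Clarke analogue of (1) for nonconvex $S$, assuming that $\Omega$ is convex, that $T$ is directionally regular at $\bar x$, and that $\bar x$ has a projection on $S$.

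*Keywords:* Minimal time function, subdifferential, support function, tangent cone, directional regularity

*Mathematics Subject Classification:* 49J52, 46N10

## 1. Introduction

Let $S$ and $\Omega$ be nonempty subsets of a real topological vector space $E$. The minimal time function with target $S$ and dynamics $\Omega$ is

$$T_{S,\Omega}(x):=\inf\{t>0: x\in S-t\Omega\},\qquad x\in E.$$

It is the distance to $S$ when $\Omega$ is the unit ball of a norm. When $S=\{0\}$, it is the gauge of $-\Omega$. Fix $\bar x\in E$ and write

$$T:=T_{S,\Omega},\qquad r:=T(\bar x),\qquad S(r):=\{x\in E:T(x)\le r\}.$$

Bounkhel's main theorem [1, Theorem 3.5] concerns a closed convex set $S$, a weakly compact convex set $\Omega\ni0$, and a point $\bar x\notin S$. It states that

$$\partial T(\bar x)=N(S(r);\bar x)\cap\{x^*\in E^*:\sigma_\Omega(-x^*)=1\}. \tag{1}$$

For $\bar x\in\operatorname{core}(\operatorname{dom}T)$ it further states that

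$$T'(\bar x;h)\le T_{\operatorname{cl}C,\Omega}(h)\quad\text{for all }h\in E, \tag{2}$$

$$\operatorname{cl}C=\{h\in E:T'(\bar x;h)\le0\}. \tag{3}$$

Here $C:=\mathbb R_+(S(r)-\bar x)$, so that $\operatorname{cl}C$ is the tangent cone to $S(r)$ at $\bar x$.

Formula (1) was obtained for distance functions in [2], and for minimal time functions in Banach or normed spaces in [6, 7, 8]. The closest treatment after [1] that we know is by Cuong, Mordukhovich, Nam and Wells [4, Theorem 4.5], for locally convex spaces and $0\in\operatorname{int}\Omega$. The proofs in [1] and [4] both use the subdifferential formula at points of the target, together with the identity $T=T_{S(r),\Omega}+r$ outside $S(r)$. They treat the cases $T(x)>r$ and $T(x)\le r$ separately, and they need a further $\varepsilon^2$-argument to get $\sigma_\Omega(-x^*)\ge1$.

Our proof has none of these steps. The supremum of $\langle x^*,\cdot-\bar x\rangle$ over $S-t\Omega$ is affine in $t$, and each side of (1) says that this affine function is $t-r$.

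Assertions (2) and (3) cannot be proved in their published generality, because they are false (Example 3.4). The argument in [1] uses the formula $T'(\bar x;\cdot)=\sigma_{\partial T(\bar x)}$, which can fail at a core point. Theorem 3.2 proves both assertions, for convex data, whenever $T'(\bar x;\cdot)$ is lower semicontinuous, and Proposition 3.6 shows that this condition is necessary. We thus cover every case in which either assertion is true. With the lower Hadamard derivative in place of $T'$, the condition is not needed.

Section 4 gives a short proof of the nonconvex counterpart [1, Theorem 4.8], without its calmness and directional Lipschitz assumptions. No result of [1] is used in any proof.

## 2. Notations and Preliminaries

Throughout the paper we assume that

$$S\ne\emptyset,\qquad 0\in\Omega,\qquad 0<r<\infty. \tag{H}$$

This includes the setting of [1]. There $r$ must be finite for $\partial T(\bar x)$ to be defined, and $r$ is introduced with $S$ closed, $\bar x\notin S$ and $\Omega$ bounded. Hence $\bar x+t\Omega$ misses $S$ for all small $t>0$, and $r>0$.

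We write $E^*$ for the topological dual, $\mathcal N(h)$ for the set of neighborhoods of $h$, and $\sigma_A(x^*):=\sup_{a\in A}\langle x^*,a\rangle$. A point $x$ belongs to $\operatorname{core}A$ if, for every $h$, we have $x+th\in A$ for all small $t\ge0$. Whether or not the data are convex, we put

$$\partial T(\bar x):=\{x^*\in E^*:\langle x^*,x-\bar x\rangle\le T(x)-r\ \text{ for all }x\in E\},$$

$$N(S(r);\bar x):=\{x^*\in E^*:\langle x^*,x-\bar x\rangle\le0\ \text{ for all }x\in S(r)\}.$$

All derivatives are taken at $\bar x$, which we omit from the notation. The directional derivative (when it exists) and the lower Hadamard derivative are

$$T'(h):=\lim_{t\downarrow0}\frac{T(\bar x+th)-r}{t},\qquad T^H(h):=\liminf_{t\downarrow0,\ k\to h}\frac{T(\bar x+tk)-r}{t}.$$

A function $p:E\to[-\infty,\infty]$ is called *sublinear* if its epigraph in $E\times\mathbb R$ is stable under addition and under multiplication by positive scalars. We abbreviate lower semicontinuous to l.s.c.

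## 3. The Convex case

We first record some standard facts; compare [8, Propositions 3.2 and 3.6]. They are not needed for formula (1).

**Lemma 3.1.** *Let $\Omega$ be convex. Then*

$$T(x-t\omega)\le T(x)+t\qquad(x\in E,\ t\ge0,\ \omega\in\Omega). \tag{4}$$

*If $S$ is also convex, then $T$ is convex, $T'$ is sublinear, and*

$$T'(h)=\inf_{t>0}\frac{T(\bar x+th)-r}{t},\qquad T^H(h)=\sup_{H\in\mathcal N(h)}\ \inf_{k\in H}T'(k). \tag{5}$$

*Thus $T^H$ is the l.s.c. hull of $T'$.*

**Proof.** Convexity of $\Omega$ gives $a\Omega+b\Omega=(a+b)\Omega$ for $a,b\ge0$, which implies (4). If $S$ is convex, it also gives

$$\lambda(S-a\Omega)+(1-\lambda)(S-b\Omega)=S-(\lambda a+(1-\lambda)b)\Omega\qquad(0<\lambda<1),$$

so $T$ is convex. Its difference quotients are therefore nondecreasing in $t$, which yields (5). Clearly $T'$ is positively homogeneous. Subadditivity follows from $2T(\bar x+t(h+k))\le T(\bar x+2th)+T(\bar x+2tk)$. □

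The next theorem is the main result. It contains [1, Theorem 3.5(1)] and the corrected form of its other two parts.

**Theorem 3.2.** *Assume* (H).

(*a*) *Formula* (1) *holds.*

(*b*) *If $S$ and $\Omega$ are convex, then $T^H\le T_{\operatorname{cl}C,\Omega}$ on $E$.*

(*c*) *If $S$ and $\Omega$ are convex, then $\operatorname{cl}C=\{h\in E:T^H(h)\le0\}$.*

*In particular,* (2) *and* (3) *hold when $S$ and $\Omega$ are convex and $T'$ is l.s.c.*

**Proof.** (*a*) Fix $x^*\in E^*$, and for $t>0$ put

$$\varphi(t):=\sup_{x\in S-t\Omega}\langle x^*,x-\bar x\rangle=\sigma_S(x^*)-\langle x^*,\bar x\rangle+t\,\sigma_\Omega(-x^*).$$

Since $0\in\Omega$, the function $\varphi$ is either affine and nondecreasing, or identically $+\infty$. By the definition of $T$,

$$x^*\in\partial T(\bar x)\iff\varphi(t)\le t-r\ \text{ for all }t>0. \tag{6}$$

For every $\varepsilon>0$ we have $S-r\Omega\subset S(r)\subset\bigcup_{0<t<r+\varepsilon}(S-t\Omega)$. Hence

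$$\sup_{x\in S(r)}\langle x^*,x-\bar x\rangle=\varphi(r).$$

As $\bar x\in S(r)$, it follows that $\varphi(r)\ge0$, with equality if and only if $x^*\in N(S(r);\bar x)$.

An affine function that lies below $t-r$ on $(0,\infty)$, and is nonnegative at the interior point $t=r$, must equal $t-r$. So the condition in (6) holds exactly when $\varphi(r)=0$ and the slope $\sigma_\Omega(-x^*)$ is $1$. This is (1).

(*b*) Let $k\in C$, $\delta>0$ and $\omega\in\Omega$. For small $t>0$ we have $\bar x+tk\in S(r)$, so (4) gives $T(\bar x+t(k-\delta\omega))\le r+t\delta$. Thus $T'\le\delta$ on $C-\delta\Omega$. By (5), $T^H\le\delta$ on the closure of this set, which contains $\operatorname{cl}C-\delta\Omega$. This proves (*b*).

(*c*) Since $0\in\Omega$, part (*b*) gives $T^H\le0$ on $\operatorname{cl}C$. Conversely, let $T^H(h)\le0$ and $\varepsilon>0$. Pick $v\in S-\bar x$, so that $T'(v)\le T(\bar x+v)-r=-r$. By (5), every neighborhood of $h$ contains some $k$ with $T'(k)<\varepsilon r$. For such $k$ we have $T'(k+\varepsilon v)<0$, and hence $k+\varepsilon v\in C$. Therefore $h+\varepsilon v\in\operatorname{cl}C$, and we let $\varepsilon\downarrow0$.

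Finally, $T'=T^H$ when $T'$ is l.s.c. □

The equivalence (6) is the Fenchel–Young description of subgradients, written out for $T$. Conjugate duality for minimal time functions is used, for instance, in [5]. Part (*c*) follows the classical Slater-point argument for sublevel sets; compare [11, Theorem 23.7].

The next corollary recovers [1, Theorem 3.5] exactly as published when $E$ is barrelled and locally convex, for example a Banach space. It also covers distance functions in all normed spaces. Its proof is the usual continuity argument for convex functions.

**Corollary 3.3.** *Assume* (H), *with $S$ and $\Omega$ convex. Then $T'$ is continuous, and* (1), (2), (3) *all hold, in each of the following cases:*

(*i*) *$T$ is bounded above near $\bar x$, as happens when $0\in\operatorname{int}\Omega$;*

(*ii*) *$E$ is barrelled and locally convex, $S$ is closed, $\Omega$ is weakly compact, and $\bar x\in\operatorname{core}(\operatorname{dom}T)$.*

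**Proof.** (*i*) By (4), $T\le r+1$ on $\bar x-\Omega$, which justifies the remark about $\operatorname{int}\Omega$. Now let $T\le r+M$ on $\bar x+V$, where $M>0$ and $V\in\mathcal N(0)$ is symmetric. Then $T'\le M$ on $V$, by (5). Being sublinear with $T'(0)=0$, the function $T'$ is therefore finite. Moreover $|T'(h)-T'(k)|\le\varepsilon M$ whenever $h-k\in\varepsilon V$.

(*ii*) The convex set $D:=S-(r+1)\Omega$ is the sum of a weakly closed set and a weakly compact set, so it is closed. It satisfies $\{T<r+1\}\subset D\subset\{T\le r+1\}$. For each $h$, the core assumption and the convexity of $T$ give $T(\bar x+th)<r+1$ for small $t>0$. Hence $(D-\bar x)\cap(\bar x-D)$ is a barrel, and so a neighborhood of $0$. Now (*i*) applies. □

We next show that (2) and (3) can fail under the hypotheses of [1]. The function $f$ below is a piecewise linear variant of an example of Wachsmuth [12], who gave a finite l.s.c. convex function whose directional derivatives are discontinuous linear functionals.

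**Example 3.4.** Let $c_{00}$ be the space of finitely supported real sequences, with the $\ell^2$-norm and unit vectors $e_n$. Let $E:=c_{00}\times\mathbb R$. The function

$$f(x):=\sum_{n\ge1}\max\{x_n+2^{-n},0\},\qquad x\in c_{00},$$

is finite and convex. It is l.s.c., being the supremum of its continuous partial sums. Take

$$S:=\operatorname{epi}f,\qquad\Omega:=\{0\}\times[0,1],\qquad\bar x:=(0,0).$$

Then $S$ is closed and convex, $\Omega$ is compact and convex with $0\in\Omega$, and $T(x,y)=\max\{f(x)-y,0\}$. So $r=1$ and $\operatorname{dom}T=E$, and all hypotheses of [1, Theorem 3.5] hold.

For $u\in c_{00}$ and small $t>0$ we have $f(tu)=1+t\sum_nu_n$. Therefore

$$T'(u,\eta)=\sum_nu_n-\eta.$$

The directions $h_m:=\big(-\tfrac2m(e_1+\dots+e_m),-1\big)$ satisfy $T'(h_m)=-1$, so they lie in $C$. They converge to $h:=(0,-1)$. Thus $h\in\operatorname{cl}C$ and $T_{\operatorname{cl}C,\Omega}(h)=0$, whereas $T'(h)=1$. Both (2) and (3) fail.

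To see that lower semicontinuity is the exact condition, we use a comparison lemma, which will serve again in Section 4. Call $p:E\to[-\infty,\infty]$ *adapted* if it is sublinear and

$$\sup_{\omega\in\Omega}p(-\omega)\le1,\qquad\inf_{\omega\in\Omega}p(\omega)\le-1. \tag{7}$$

A functional $x^*\in E^*$ is adapted if and only if $\sigma_\Omega(-x^*)=1$.

**Lemma 3.5.** *If $p$ and $q$ are adapted and $\{p\le0\}\subset\{q\le0\}$, then $q\le p$.*

**Proof.** Let $c\ne0$ be a real number with $p(h)\le c$, and let $0<\theta<1$.

If $c>0$, choose $\omega\in\Omega$ with $p(\omega)\le-\theta$, and put $k:=h+(c/\theta)\omega$. Then $p(k)\le0$, so $q(k)\le0$. Since $q(-\omega)\le1$, we get $q(h)\le c/\theta$.

If $c<0$, choose $\omega\in\Omega$ with $q(\omega)\le-\theta$, and put $k:=h+c\omega$. Since $p(-\omega)\le1$, we have $p(k)\le0$. So $q(k)\le0$, and $q(h)\le c\theta$.

In both cases, letting $\theta\uparrow1$ gives $q(h)\le c$. □

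**Proposition 3.6.** *Assume* (H), *with $S$ and $\Omega$ convex. Then each of* (2) *and* (3) *is equivalent to the lower semicontinuity of $T'$.*

**Proof.** Lower semicontinuity implies (2), by Theorem 3.2. If (2) holds, then

$$\operatorname{cl}C\subset\{T'\le0\}\subset\{T^H\le0\}=\operatorname{cl}C,$$

which gives (3).

Now assume (3). By (4), $T'(-\omega)\le1$ for all $\omega\in\Omega$. There are numbers $\delta$ arbitrarily close to $r$ such that $\bar x+\delta\omega\in S$ for some $\omega\in\Omega$, and then $T'(\omega)\le-r/\delta$ by (5). So $T'$ is adapted. So is $T^H\le T'$, whose epigraph is the closure of that of $T'$. By (3) and Theorem 3.2(*c*), we have $\{T^H\le0\}=\{T'\le0\}$. Lemma 3.5 gives $T'\le T^H$, so $T'=T^H$ is l.s.c. □

## 4. The Nonconvex case

In this section $\Omega$ is convex and $S$ need not be. With $\rho_\Omega(x):=\inf\{t>0:x\in t\Omega\}$, a *projection* of $\bar x$ on $S$ is a point $u\in S$ such that $\rho_\Omega(u-\bar x)=r$.

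The Bouligand cone $K(S(r);\bar x)$ consists of those $h$ such that, for every $H\in\mathcal N(h)$, the set $\bar x+tH$ meets $S(r)$ for some arbitrarily small $t>0$. The Clarke cone $T^C(S(r);\bar x)$ consists of those $h$ such that, for every $H\in\mathcal N(h)$, the set $x+tH$ meets $S(r)$ for all $x\in S(r)$ near $\bar x$ and all small $t>0$. By definition, the Clarke cone is closed and is contained in the Bouligand cone. Its negative polar is $N^C(S(r);\bar x)$.

Rockafellar's derivative $T^\uparrow$ at $\bar x$ (see [10]) can be defined as follows. For real $c$, we have $T^\uparrow(h)\le c$ if and only if the following holds for all $c'>c$ and $H\in\mathcal N(h)$:

(∗) for all $(x,\alpha)\in\operatorname{epi}T$ near $(\bar x,r)$ and all small $t>0$, there is $k\in H$ with $(x+tk,\alpha+tc')\in\operatorname{epi}T$.

The Clarke subdifferential is $\partial^CT(\bar x):=\{x^*\in E^*:x^*\le T^\uparrow\}$. The function $T$ is *directionally regular* at $\bar x$ if $T^\uparrow=T^H$.

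The function $T^\uparrow$ is sublinear [10, Theorem 2]. We recall the reason, since it does not involve local convexity. Homogeneity follows by rescaling $t$. Let $T^\uparrow(h_i)\le c_i<c_i'$ for $i=1,2$, and let $H\in\mathcal N(h_1+h_2)$. Choose $H_i\in\mathcal N(h_i)$ with $H_1+H_2\subset H$, and let $W$ be a neighborhood of $(\bar x,r)$ on which (∗) holds for $H_2$ and $c_2'$. After shrinking $H_1$, we have $(x+tk,\alpha+tc_1')\in W$ for all $k\in H_1$, all $(x,\alpha)$ near $(\bar x,r)$ and all small $t>0$. Applying (∗) twice then gives (∗) for $H$ and $c_1'+c_2'$.

The next theorem contains [1, Theorem 4.8], where $T$ is also assumed to be directionally Lipschitz towards a projection and, for the equality, calm. Its first conclusion appears in [1, Theorem 4.3], and we reach it by the argument of [3, Theorem 2.4.7]. For the Fréchet subdifferential in normed spaces, the analogous formula without calmness is in [9, Corollary 5.3], where it is credited to Sun and He.

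**Theorem 4.1.** *Assume* (H). *Let $\Omega$ be convex, let $T$ be directionally regular at $\bar x$, and let $\bar x$ have a projection on $S$. Then*

$$T^C(S(r);\bar x)=K(S(r);\bar x)=\{h\in E:T^\uparrow(h)\le0\}$$

*and*

$$\partial^CT(\bar x)=N^C(S(r);\bar x)\cap\{x^*\in E^*:\sigma_\Omega(-x^*)=1\}.$$

**Proof.** Put $p:=T^\uparrow=T^H$ and $v:=u-\bar x$, where $u$ is a projection. For $0<t<1$ we have

$$T(\bar x+tv)\le\rho_\Omega((1-t)v)=(1-t)r,$$

so $p(v)\le-r$. Also $v/\delta\in\Omega$ for some $\delta$ arbitrarily close to $r$. Together with (4), this shows that $p$ is adapted. Next,

$$\{p<0\}\subset T^C(S(r);\bar x)\subset K(S(r);\bar x)\subset\{p\le0\}\subset\operatorname{cl}\{p<0\}.$$

The first inclusion is (∗) with $\alpha=r$ and $c'=0$. The third follows from the definition of $T^H$. The last holds because $p(h)\le0$ implies $p(h+\varepsilon v)<0$ for every $\varepsilon>0$. Since the Clarke cone is closed, the first conclusion follows.

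If $x^*\le p$, then $x^*$ inherits (7) from $p$ and is nonpositive on $\{p\le0\}$. Thus $\sigma_\Omega(-x^*)=1$ and $x^*\in N^C(S(r);\bar x)$. The converse is Lemma 3.5 with $q=x^*$. □
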